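# On the Optimal Estimation of Areas and Error Counts of Classified Maps Based on Non-Stationary Spatial Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A discretely colored map with $n\times n$ pixels is observed through $m$-dependent classification errors, whose joint law is unknown and may vary over the lattice. The cross-classification matrices are known and have bounded inverses. Suppose that the true map has at most $g\ge n$ boundary pixels and at most $s\ge2$ connected patches, of arbitrary shapes. It is shown that class areas, and the actual numbers of misclassified pixels, can be estimated with a root mean square error of order
$$\min\{n,\sqrt{g\log n}\}+s\log(1+n/s).$$
For class areas this is the minimax rate, for every $m\ge1$ and every fixed invertible classification matrix with positive entries. For $g\asymp n$ and bounded $s$, the error $n$ of the estimator studied by Ekström and Belyaev is thus reduced to $\sqrt{n\log n}$. If $g\log n=o(n^2)$ and $s^2\log n=o(g)$, the distribution of the error can be estimated by block resampling. In that range the rate is retained, in probability, with an unknown matrix, provided that it is common to all pixels, that the correct color is the most probable one by a fixed margin, and that each color covers a positive fraction of the map. In three dimensions the corresponding gain is impossible for weak classifiers.

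*Key words:* area estimation, accuracy of maps, $m$-dependent random variables, minimax rates, resampling.

## 1. Introduction

Counting pixels in a classified satellite image gives biased estimates of areas, and the bias can be removed by inverting the matrix of cross-classification probabilities. Belyaev (2000) used this correction to estimate characteristics of accuracy of digital maps. The resulting estimator is a sum over all $n^2$ pixels of dependent, non-identically distributed terms, and its error is of order $n$. Ekström & Belyaev (2001, Section 4) proposed to estimate the distribution of this error by block resampling, assuming that the true map has $O(n)$ boundary pixels. Variance estimation for sample means with varying expected values was developed further by Ekström & Sjöstedt-de Luna (2004).

In that work the regularity of the map serves only to assess the error. The present paper asks how small the error can be made. The answer depends on two numbers, the length of the boundary and the number of patches. The patches may be as thin and winding as rivers or roads, and the classifier may be only slightly better than guessing.

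Fast rates for the estimation of an area are known when the observations are independent and the region is convex or has a smooth boundary. See Korostelev & Tsybakov (1993, Chapter 8), Gayraud (1997), Baldin & Reiß (2016) and Arias-Castro *et al.* (2016). From this literature we take the idea of locating the boundary first and then correcting the bias with independent data. For sparse signals without any geometry, Collier *et al.* (2017) found the minimax rate for the sum of the coordinates, and our term in $s$ is an analogue of their rate. Coupier *et al.* (2005) used the sizes of connected components for denoising, and Bonnerjee *et al.* (2026) studied the localization of patches under dependence. We know of no earlier minimax rate for the area of connected regions of unrestricted shape.

Three difficulties have to be overcome. First, a patch of width one must be noticed, however weak the classifier is. Arias-Castro *et al.* (2008) and Chatterjee & Zeitouni (2018) showed that a weak planar path can be detected in independent Gaussian noise. Lemma 1 below adapts the quadratic statistic of the latter paper, which goes back to Lacoin (2010). Second, the same dependent data must be used both to find the boundary and to measure the area near it. This is handled by weights that leave out a neighborhood of each pixel. Third, the lower bound must produce the factor $\sqrt{\log n}$. It is obtained by showing that dependent errors can hide the connection between a pixel and its patch.

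Section 2 contains the estimator, its optimality and the estimation of its distribution. Three-dimensional images are considered in Section 3, and unknown classification probabilities in Section 4. The lemmata are proved in the Appendix. The results concern rates. Our constants are very large, and no claim is made about performance at the image sizes met in practice.

The notation is as follows. For lattice points, $|i-j|$ is the maximum-norm distance, and $|\mathcal A|$ is the size of a set $\mathcal A$. We write $I(\cdot)$ for an indicator, $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $\|Y\|=(E[Y^2])^{1/2}$. The letter $C$ denotes positive constants that depend only on $q,m,\kappa$ below, and in Theorems 2 and 4 also on the matrix $\mathbb P$. The relation $x\asymp y$ means $x/C\le y\le Cx$. Two sequences of laws weakly approach each other, written $\overset{wa}{\longleftrightarrow}$, if the difference of their integrals of each bounded continuous function tends to zero. For random laws we write $\overset{wa(P)}{\longleftrightarrow}$ if this holds in probability. Throughout, $n$ is sufficiently large.

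## 2. Results

Let $\mathcal I_n=\{1,\dots,n\}^2$ be the set of pixels and $\{1,\dots,q\}$, $q\ge2$, the set of colors. The true colors $c_i$ are non-random and unknown. We observe random colors $c_i^\bullet$, $i\in\mathcal I_n$. The numbers $q,m,\kappa$ are fixed and known, while the map and the law of the observations may change with $n$.

**Definition 1**
Two lattice points are *neighbors* if their distance is 1, and connectedness refers to this relation. A *patch* is a maximal connected set of pixels with the same true color. A *boundary pixel* is a pixel having a neighbor of another true color.

We use the following assumptions:

**AD**$(m)$: The families $\{c_i^\bullet:i\in\mathcal A\}$ and $\{c_i^\bullet:i\in\mathcal B\}$ are independent whenever the distance between $\mathcal A$ and $\mathcal B$ exceeds $m$.

**AC**: $P(c_i^\bullet=l)=p_{c_il}(i)$, where $\mathbb P_i=(p_{al}(i))$ is an invertible stochastic matrix, and the entries $p^{la}(i)$ of $\mathbb P_i^{-1}$ satisfy $|p^{la}(i)|\le\kappa$.

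**AB**$(g,s)$: The true map has at most $g$ boundary pixels and at most $s$ patches.

The matrices $\mathbb P_i$ are known, except in Section 4. We want to estimate
$$T=\sum_i f_i(c_i,c_i^\bullet),$$
where the $f_i$ are given functions with $|f_i|\le1$. Examples are the area $N_a=\sum_iI(c_i=a)$, the count $N^\bullet_{al}=\sum_iI(c_i=a,\,c_i^\bullet=l)$, and its expectation $E[N_{al}^\bullet]$, which is the characteristic estimated by Ekström & Belyaev (2001).

Put $\hat I_i(a)=p^{c_i^\bullet a}(i)$, so that $E[\hat I_i(a)]=I(c_i=a)$. Define
$$U_i=\sum_{a}\hat I_i(a)\sum_lp_{al}(i)f_i(a,l),\qquad X_i(a)=U_i-f_i(a,c_i^\bullet),\qquad X_i=X_i(c_i).$$
The $X_i(a)$ are observable and bounded, and $E[X_i]=0$. Hence the sample sum $U_\cdot=\sum_iU_i$ satisfies $\|U_\cdot-T\|=\|\sum_iX_i\|\le Cn$. We shall subtract $X_i(a)$ from this sum wherever the surrounding pixels show that $c_i=a$.

Divide $\mathcal I_n$ into square *cells* of side $r$, those in the last row and column possibly being smaller. Index the cells by lattice points $z$, and let $z(i)$ be the cell containing $i$. A *cluster* is a connected set of cells. The *window* $\mathcal W_z$ is the union of the cell $z$ and its neighbors. Let $K_{ij}=1/|i-j|$ if $|i-j|>m$, and $K_{ij}=0$ otherwise. Define
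$$Q_z(a)=\sum_{i,j\in\mathcal W_z}K_{ij}(1-\hat I_i(a))(1-\hat I_j(a)),\qquad A_z(a)=I\big(Q_z(a)>\tfrac14r\log r\big).\tag{1}$$
We call $A_z(a)$ an *alarm*. The cell $z$ is *faulty for* $a$ in either of two cases:

- all pixels of $\mathcal W_z$ have true color $a$, and $A_z(a)=1$;
- the cell meets a patch of another color than $a$ with at least $r$ pixels, and $A_z(a)=0$.

**Lemma 1**
*Let $\varepsilon=(128e)^{-128}$. There are $r>m$ and $\varepsilon_0>0$, depending only on $m$ and $\kappa$, such that under* **AD**$(m)$ *and* **AC** *a given cell is faulty for a given color with probability at most $\varepsilon$. This remains true if the $p^{la}(i)$ used in (1) are replaced by non-random numbers within $\varepsilon_0$ of them.*

Fix this $r$. Let $\ell_1=100+\lceil4\log n\rceil$, and choose an integer $\ell_0$ with $100\le\ell_0\le\ell_1$. Put
$$F_i(a)=\max_{\mathcal A}\frac1{|\mathcal A|}\sum_{z\in\mathcal A,\ |z-z(i)|\ge3}A_z(a),\qquad W_i(a)=1-\psi(F_i(a)),\tag{2}$$
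where $\psi(x)=0\vee((4x-1)\wedge1)$, and the maximum is over all clusters containing $z(i)$ with $\ell_0\le|\mathcal A|\le\ell_1$. The estimator is
$$\hat T=U_\cdot-\sum_i\sum_aW_i(a)X_i(a).$$
Finally, write
$$\rho_n(g,s)=\big(n\wedge\sqrt{g\log n}\big)+s\log(1+n/s).$$

**Theorem 1**
*Suppose that* **AD**$(m)$, **AC** *and* **AB**$(g,s)$ *hold with $g\ge n$ and $s\le n$, and that $\ell_0\ge100+2\log(n/s)$. Then*
$$\|\hat T-T\|\le C\big(n\wedge\sqrt{g\log n}\big)+Cs\ell_0 .$$

*Remark.* The smallest permitted $\ell_0$ gives the bound $C\rho_n(g,s)$. For $s>n$ that bound is attained by $U_\cdot$. The choice $\ell_0=\ell_1$ requires no knowledge of $g$ or $s$, and gives the order $\rho_n(g,s)$ whenever $s\le n^{1-\alpha}$ for a fixed $\alpha>0$.

Let
$$D_i=1-W_i(c_i),\qquad V_i=D_iX_i,\qquad R=\sum_i\sum_{a\ne c_i}W_i(a),\qquad\Lambda=\sum_iP(D_i>0).$$
Let $\mathcal Z(L)$ be the set of pixels that have a pixel of another true color within distance $L$, and put $\mathcal Z=\mathcal Z(r(\ell_1+1))$. The next three lemmata assume **AD**$(m)$, **AC** and **AB**$(g,s)$.

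**Lemma 2**
*Fix a cell, a color $a$ and an integer $\ell\ge1$. With probability at least $1-e^{-\ell}$, every cluster of size $\ell$ containing the cell has fewer than $\ell/8$ cells that are faulty for $a$. Moreover,*
$$(i)\quad P(D_i>0)\le2e^{-\ell_0}\ \text{ for } i\notin\mathcal Z,\qquad\qquad(ii)\quad\|R\|\le Cs\ell_0 .$$

**Lemma 3**
*For every integer $L\ge1$, $\ |\mathcal Z(L)|\le25(gL+sL^2)$.*

**Lemma 4**
*For each $i$, let $\xi_i$ be a function of $c_i^\bullet$ with $E[\xi_i]=0$ and $|\xi_i|\le C$. Then $E[D_i\xi_i]=0$, and*

*(i)* $\ \sum_{|i-j|>m}|E[D_i\xi_iD_j\xi_j]|\le C\Lambda/\ell_0$,

*(ii)* $\ |E[D_i\xi_iD_j\xi_j]-E[D_iD_j]E[\xi_i\xi_j]|\le C/\ell_0$ *for all $i,j$,*

*(iii)* $\ \|\sum_iD_i\xi_i\|^2\le C\Lambda$.

*Proof of Theorem 1.* By the definitions,
$$\Big|\hat T-T-\sum_iV_i\Big|=\Big|\sum_i\sum_{a\neq c_i}W_i(a)X_i(a)\Big|\le CR.\tag{3}$$
Since $s\log^2n\le s^2+\log^4n\le s^2+Cg$, Lemma 3 gives $|\mathcal Z|\le C(n^2\wedge g\log n)+Cs^2$. By Lemma 2(i),
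$$\Lambda\le|\mathcal Z|+2n^2e^{-\ell_0}\le|\mathcal Z|+2s^2 .$$
The result follows from (3), Lemma 4(iii) and Lemma 2(ii). □

The next theorem shows that neither term of $\rho_n$ can be improved.

**Theorem 2**
*Let $m\ge1$, and let all $\mathbb P_i$ equal a fixed invertible stochastic matrix $\mathbb P$ with positive entries. Then, uniformly in $g\ge n$ and $s\ge2$,*
$$\inf_{\hat N}\,\sup\|\hat N-N_1\|\asymp\rho_n(g,s).$$
*The infimum is over all estimators, and the supremum is over all maps and laws satisfying* **AD**$(m)$, **AC** *and* **AB**$(g,s)$.

*Remark.* Thus the order $n$ of the sample sum can be improved if and only if $g\log n=o(n^2)$ and $s=o(n)$. A boundary of length $O(n)$ is not enough by itself. The lower bound also holds for $E[N^\bullet_{1l}]=p_{1l}N_1$, and for at least one of the counts $N_{1l}^\bullet$, since their sum is $N_1$. We do not know whether the factor $\sqrt{\log n}$ is needed when $m=0$.

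We use a standard form of the method of two priors. A prior is here a distribution on pairs consisting of a map and a law of the observations.

**Lemma 5**
*Let two priors give the observations the laws $G_0$ and $G_1$, with $\chi^2(G_1,G_0)\le B$. Suppose that, outside an event of probability $\alpha$ under each prior, the pair belongs to a given class, and $N_1\le x$ under the first prior while $N_1\ge x+\Delta$ under the second. Then, for every estimator, the supremum over the class of $P(|\hat N-N_1|\ge\Delta/2)$ is at least $1/(4+4B)-\alpha$.*

*Proof of Theorem 2.* The upper bound is contained in the remark after Theorem 1. For the lower bound we use only the colors 1 (black) and 2 (white). Let $\pi_1,\pi_2$ be the corresponding rows of $\mathbb P$, and put
$$\lambda=\sum_lp_{1l}^2/p_{2l}>1.$$
A map has at most nine times as many boundary pixels as black pixels. Suppose that the errors are independent and that a random set $\Gamma$ of white pixels of a given map is painted black. Then the divergence of the resulting mixture from the original law satisfies
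$$1+\chi^2=E\big[\lambda^{|\Gamma\cap\Gamma'|}\big],\tag{4}$$
where $\Gamma'$ is an independent copy of $\Gamma$.

*Step 1: the term in $s$.* Let $s'=(s-1)\wedge\lfloor n/(18\lambda)\rfloor$, and let $u\ge1$ be the largest integer with $(2\lambda)^u\le n/(9s')$. Then
$$u\lambda^u\le n/(9s'),\qquad us'\ge s\log(1+n/s)/C.$$
In the even rows, and outside the first column, choose $s'$ groups of $M_0\ge n^2/(Cus')$ horizontal segments each, all disjoint and of length $u$. Start from the white map and paint one uniformly chosen segment in each group, independently. The new map has at most $s'+1\le s$ patches and at most $9us'\le g$ boundary pixels. By (4),
$$1+\chi^2=\Big(1+\frac{\lambda^u-1}{M_0}\Big)^{s'}\le\exp\big(Cu\lambda^us'^2/n^2\big)\le C.$$
Lemma 5 with $\Delta=us'$ gives the lower bound $s\log(1+n/s)/C$.

*Step 2: an identity for pairs of pixels.* Fix $\eta>0$ so small that
$$\pi_{11}=\pi_1\otimes\pi_1+\eta(\pi_1-\pi_2)\otimes(\pi_1-\pi_2)$$
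is a probability distribution. Both its marginals equal $\pi_1$, so it is a permitted law for two adjacent black pixels. We have
$$\pi_2\otimes\pi_2=\pi_1\otimes\pi_2+\pi_2\otimes\pi_1-(1+\eta^{-1})\,\pi_1\otimes\pi_1+\eta^{-1}\pi_{11}.\tag{5}$$
Thus the law of a white pair is a signed combination of four laws of pairs that contain a black pixel. The coefficients have sum 1 and absolute sum $\beta=3+2/\eta$.

Let $t=\lfloor\log n/(8\log\beta)\rfloor$, and consider a *strip* of width 2 and height $t$. A *state* of the strip is a coloring together with a law of the following kind. For some $0\le u\le t$, each of the lowest $u$ rows is of one of the four types on the right of (5). The other rows are white with law $\pi_2\otimes\pi_2$, and different rows are independent. In every state the black pixels are connected to the base of the strip, and **AD**$(1)$ holds.

Let $H_0$ be the law in the white state, and $\nu_0$ the unit mass at that state. For $1\le u\le t$, let $H_u$ be the law with independent errors when only the left pixel of row $u$ is black. Applying (5) to rows $1,\dots,u-1$, we represent $H_u$ as the mixture of states under a signed measure $\nu_u$, of total mass 1 and total variation at most $\beta^{u-1}$. The positive and negative parts $\nu_\pm$ of $\sum_{u=1}^t(\nu_u-\nu_0)$ therefore have a common mass
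$$\tau\le t\beta^t\le tn^{1/8}.$$

*Step 3: the term in $g$.* Let $n'=\lfloor n/40\rfloor$ and $J=\lfloor(g/n)\wedge(n'/(t+2))\rfloor\ge1$. On a white map draw a black comb. It consists of the first $n'$ pixels of column 1, and the first $n'$ pixels of each of the rows $1+j(t+2)$, $0\le j<J$. Directly above each of these rows, place strips in the columns $\{3v,3v+1\}$, $1\le v\le(n'-1)/3$. The number $M$ of strips satisfies
$$n/C\le M\le Jn'/3,\qquad Mt\asymp n^2\wedge g\log n.$$

Whatever the states of the strips, the black set is connected. The white set is connected too. Indeed, each white pixel of a strip touches a white column, this column reaches the white row above the strips, and that row leads out of the comb. Hence there are two patches. The errors in different strips, and in the individual pixels outside the strips, are taken to be independent.

As in Lepski *et al.* (1999), we build priors from the two parts of a signed measure. Let $\delta=(Mt)^{-1/2}$, and note that $\delta\tau t^2\to0$. Under the two priors the states of the strips are i.i.d. with distributions $(1-\delta\tau)\nu_0+\delta\nu_\pm$. The resulting laws $G_\pm$ of one strip satisfy
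$$G_+-G_-=\delta\sum_{u=1}^t(H_u-H_0),\qquad G_-\ge H_0/2.$$
Under $H_0$ the variables $dH_u/dH_0-1$ are independent, with mean zero and variance $\lambda-1$. Consequently
$$\chi^2(G_+,G_-)\le2\delta^2t(\lambda-1)=2(\lambda-1)/M,$$
and for the whole image $1+\chi^2\le e^{2(\lambda-1)}$.

Let $N'$ be the number of black pixels in the strips. In every state, the black area of a strip equals the expectation of $\sum\hat I_i(1)$, the sum being over the strip. This expectation is 1 under $H_u$, $u\ge1$, and 0 under $H_0$. So the two prior means of $N'$ differ by $M\delta t=\sqrt{Mt}$. Under either prior,
$$E[N']\le2M\delta\tau t=o(M),\qquad Var[N']\le4M\delta\tau t^2=o(M).$$
With probability tending to one, $N'$ is therefore within $\sqrt{Mt}/4$ of its mean, and $N'\le M$. On the latter event there are at most $9(2Jn'+M)\le21Jn'\le g$ boundary pixels. Lemma 5 with $\Delta=\sqrt{Mt}/2$ completes the proof. □

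Confidence intervals require the distribution of $\hat T-T$. From now on take $\ell_0=\ell_1$, write $b=\sqrt{g\log n}$, and assume

**AS**: $g\ge n$, $\ g\log n=o(n^2)$ and $s^2\log n=o(g)$, as $n\to\infty$.

Let $k=\lceil(\log n)^{2/3}\rceil$ and $h=\lceil(\log n)^{1/7}\rceil$. Let $\hat c_i$ be a color $a$ that maximizes $\sum_{|j-i|\le k}\hat I_j(a)$, and define the residuals
$$\hat V_i=(1-W_i(\hat c_i))X_i(\hat c_i).$$
We apply the block scheme of Ekström & Belyaev (2001) to these residuals. Let $Y_1,\dots,Y_d$ be their sums over the $d=(n+h-1)^2$ squares of side $h$ that meet $\mathcal I_n$. Draw $d$ squares with replacement, let $M_j^\star$ count the draws of square $j$, and put
$$\hat\sigma^2=h^{-2}\sum_jY_j^2,\qquad T^\star=h^{-1}\sum_j(M_j^\star-1)Y_j .$$

**Theorem 3**
*If* **AD**$(m)$, **AC**, **AB**$(g,s)$ *and* **AS** *hold, then, as $n\to\infty$,*
$$\mathcal L(T^\star/b\mid c^\bullet)\overset{wa(P)}{\longleftrightarrow}\mathcal L\big((\hat T-T)/b\big)\quad\text{and}\quad N(0,\hat\sigma^2/b^2)\overset{wa(P)}{\longleftrightarrow}\mathcal L\big((\hat T-T)/b\big).$$

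*Proof.* By **AS** and Lemmata 2 and 3,
$$|\mathcal Z|+\Lambda\le Cb^2,\qquad|\mathcal Z(k)|\le Cgk,\qquad\|R\|=o(b).$$
With probability tending to one,
$$D_i=0\ \text{ for all } i\notin\mathcal Z,\qquad\hat c_i=c_i\ \text{ for all } i\notin\mathcal Z(k).\tag{6}$$
The first statement follows from Lemma 2(i). For the second, let $i\notin\mathcal Z(k)$ and $a\ne c_i$. The variables $\hat I_j(c_i)-\hat I_j(a)$, $|j-i|\le k$, are bounded and have mean 1. There are at least $k^2$ of them, and they split into $(m+1)^2$ families of independent variables. Hoeffding's inequality gives $P(\hat c_i\ne c_i)\le Ce^{-k^2/C}=o(n^{-2})$.

Let $S=\sum_{i\in\mathcal Z}V_i$ and $\sigma^2=Var[S]$. By Lemma 4, $E[S]=0$ and $\sigma\le Cb$. By (3) and (6),
$$\hat T-T=S+o_P(b).\tag{7}$$
Each $V_i$ is bounded, and is independent of the family of all $V_j$ outside a neighborhood of $C\log^2n$ pixels. For $p$ centered variables bounded by $C$, with dependency neighborhoods of size at most $D$, the Wasserstein distance of the standardized sum from $N(0,1)$ is at most $C(D^2p/\sigma^3+D^{3/2}p^{1/2}/\sigma^2)$; see Ross (2011, Section 3.2). Here $p\le Cb^2$ and $b^2\ge n$, so the bound tends to zero when $\sigma/b$ is bounded away from zero. Hence $(\hat T-T)/b$ converges in law to $N(0,v)$ along any subsequence on which $\sigma^2/b^2\to v$. For $v=0$ this follows from Chebyshev's inequality.

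Next, $\hat\sigma^2=\sum_{i,j}\omega_{ij}\hat V_i\hat V_j$, where $0\le\omega_{ij}\le1$, $\omega_{ij}\ge1-2|i-j|/h$, and $\omega_{ij}=0$ for $|i-j|\ge h$. Put $\Xi=\sum_{i,j\in\mathcal Z}\omega_{ij}V_iV_j$. On the event (6) we have $\hat V_i=V_iI(i\in\mathcal Z)$ outside $\mathcal Z(k)$, and so
$$|\hat\sigma^2-\Xi|\le Ch^2gk=o(b^2).$$
Lemma 4(i) and the local dependence of the $V_i$ give, respectively,
$$|E[\Xi]-\sigma^2|\le Cb^2(h^{-1}+\ell_1^{-1}),\qquad Var[\Xi]\le Cb^2h^4\log^2n=o(b^4).$$
Therefore
$$\hat\sigma^2=\sigma^2+o_P(b^2).\tag{8}$$

Given the data, $T^\star$ is a sum of $d$ centered i.i.d. variables bounded by $Ch=o(b)$. Its variance is $\hat\sigma^2-h^2(\sum_i\hat V_i)^2/d$. Since $\sum_i\hat V_i=O_P(b+gk)$, $g\log n\le n^2$ and $hk=o(\log n)$, this variance equals $\sigma^2+o_P(b^2)$. By (8) and Lindeberg's theorem, both estimated laws converge weakly, in probability, to $N(0,v)$ along the subsequences above. Every subsequence contains such a subsequence, and the theorem follows. □

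To obtain intervals with exact asymptotic coverage, we exclude degenerate cases:

**AP**: Every color covers at least $n^2/\kappa$ pixels of the true map.

**AV**: The covariance matrix of $\{X_i\}$ has no eigenvalue below $1/\kappa$.

**Corollary 1**
*Suppose, in addition to the assumptions of Theorem 3, that* **AP** *and* **AV** *hold and $g\le\kappa n$. Then $\hat\sigma=O_P(\sqrt{n\log n})$, and $(\hat T-T)/\hat\sigma$ converges in law to $N(0,1)$.*

*Proof.* By the preceding proof it suffices to show that $\sigma^2\ge b^2/C$. Use Lemma 4(i) for pairs with $|i-j|>m$, and Lemma 4(ii) for the other pairs. Together with **AV**, this gives
$$\sigma^2=E\Big[\sum_{i,j\in\mathcal Z}D_iD_jE[X_iX_j]\Big]+o(b^2)\ge\kappa^{-1}\sum_{i\in\mathcal Z}P(D_i=1)-o(b^2).$$

If there are two single-colored rows of different colors, then every column contains two colors. Otherwise some color fills no row, and by **AP** at least $n/\kappa$ rows contain two colors. By symmetry we may argue with rows. Patches with fewer than $r^2\ell_1$ pixels meet only $o(n)$ rows. So at least $n/(2\kappa)$ rows contain adjacent pixels $j,j'$ from two different patches, each having at least $r^2\ell_1$ pixels.

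Let $i$ lie in such a row, with $|i-j|\le\ell_1/8$. Then $i\in\mathcal Z$, and one of the two patches has a color other than $c_i$. Following the row to that patch, and then adding cells that meet the patch, we obtain a cluster of size $\ell_1$ containing $z(i)$. At most $\ell_1/8+1$ of its cells miss the patch. By Lemma 2, with probability at least $1-e^{-\ell_1}$ we have $F_i(c_i)\ge3/4-26/\ell_1\ge1/2$, that is, $D_i=1$. There are at least $n\ell_1/C\ge b^2/C$ such pixels $i$. □

## 3. A comparison with three-dimensional images

Definition 1 applies also to $\{1,\dots,n\}^3$, where the sample sum has an error of order $n^{3/2}$. For two patches and $O(n^2)$ boundary pixels, Theorem 1 would suggest the rate $n\sqrt{\log n}$. This is false for weak classifiers.

**Theorem 4**
*There is an absolute constant $\lambda_0>1$ with the following property. Let the errors be independent, with a fixed invertible matrix $\mathbb P$ that has positive entries and $\lambda=\sum_lp_{1l}^2/p_{2l}\le\lambda_0$. Then, over the maps on $\{1,\dots,n\}^3$ with two patches and at most $3n^2$ boundary pixels,*
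$$\inf_{\hat N}\,\sup\|\hat N-N_1\|\asymp n^{3/2}.$$

*Proof.* Only the lower bound needs proof. Like Arias-Castro *et al.* (2008), we use unpredictable paths. By Theorem 1.1(a) of Benjamini *et al.* (1998, arXiv version), there is an integer-valued process $\{S_u\}$ with steps $\pm1$ such that
$$P(S_{u+j}=x\mid S_0,\dots,S_u)\le C_1j^{-3/4}\quad\text{for all } u,\ x \text{ and } j\ge1,$$
where $C_1$ is an absolute constant.

Take a map whose bottom layer is black and which is otherwise white. Let $w=\lfloor n^{3/4}\rfloor$. Above the bottom layer mark $M\asymp\sqrt n$ vertical shafts of cross-section $w\times w$, separated by walls that remain white. Let $\varphi$ be the $2w$-periodic function with $\varphi(x)=(x+1)\wedge(2w-x)$ for $0\le x<2w$. In each shaft, independently, paint black the path whose position at height $u+1$ is
$$\big(\varphi(\zeta+S_u),\varphi(\zeta'+S'_u)\big),\qquad1\le u\le n-1.$$
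Here $S'$ is a copy of $S$, the variables $\zeta,\zeta'$ are uniform on $\{0,\dots,2w-1\}$, and all four are independent. The new map has two patches and $2n^2+O(n^{3/2})$ boundary pixels, and $N_1$ has increased by $M(n-1)\asymp n^{3/2}$.

Each position of a path is uniform on the cross-section. Given the past, the probability of a specified position $j$ steps later is at most $4C_1^2j^{-3/2}(1+j/w)^2$. The sum of these bounds over $j\le n$ is at most an absolute constant $C_2$. For two independent paths in one shaft, the expected number of $p$-element sets of heights at which they meet is therefore at most $nw^{-2}C_2^{p-1}$. If $\lambda\le\lambda_0=1+1/(2C_2)$, then
$$E\big[\lambda^{|\Gamma\cap\Gamma'|}\big]\le1+nw^{-2}\sum_{p\ge1}(\lambda-1)^pC_2^{p-1}\le1+Cn^{-1/2}.$$
The product over the $M$ shafts is bounded. Now apply (4) and Lemma 5. □

## 4. An application to assessing accuracy without reference data

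Classification probabilities are usually estimated from field observations, which are expensive. Methods that avoid them have been proposed by, among others, Baraldi *et al.* (2005) and Foody (2022). In the present model a single classified map suffices, under the following assumption:

**AU**: All $\mathbb P_i$ equal an unknown matrix $\mathbb P$ with $p_{aa}\ge p_{al}+1/\kappa$ for $l\neq a$, and all $f_i$ equal a known function $f$.

This covers the areas $N_a$ and the counts $N^\bullet_{al}$. The estimator is constructed in three steps.

1. Redefine $\hat c_i$ as a most frequent observed color within distance $k$ of $i$. Let $\tilde p_{al}$ be the proportion of pixels with $c_i^\bullet=l$ among those with $\hat c_i=a$, and put $\tilde{\mathbb P}=(\tilde p_{al})$.

2. Fix a finite list of matrices such that each matrix with entries in $[-\kappa,\kappa]$ is entrywise within $\varepsilon_0/2$ of one of them. Draw $\zeta$ uniformly from $(\varepsilon_0/2,\varepsilon_0)$, independently of the data. Compute the weights (2), replacing $\mathbb P^{-1}$ by the first matrix in the list that is within $\zeta$ of $\tilde{\mathbb P}^{-1}$.

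3. Put $n_a=\sum_iW_i(a)$ and $\hat p_{al}=n_a^{-1}\sum_iW_i(a)I(c_i^\bullet=l)$. Let $\tilde T$ be the sample sum $U_\cdot$ computed with $\hat{\mathbb P}=(\hat p_{al})$ in place of $\mathbb P$. Let $\tilde\sigma$ be $\hat\sigma$ computed with these $\hat c_i$, $W_i(a)$ and $\hat{\mathbb P}$.

If a step is undefined, put $\tilde T=0$ and $\tilde\sigma=1$.

**Theorem 5**
*If* **AD**$(m)$, **AC**, **AB**$(g,s)$, **AS**, **AP** *and* **AU** *hold, then*
$$\tilde T-T=O_P\big(\sqrt{g\log n}\big).$$
*If also* **AV** *holds and $g\le\kappa n$, then $(\tilde T-T)/\tilde\sigma$ converges in law to $N(0,1)$.*

*Remark.* Under **AV**, the sample sum computed with the true matrix has an error of exact order $n$. It is thus improved by using $\hat{\mathbb P}$ even when $\mathbb P$ is known.

*Proof.* By **AU**, the Hoeffding argument for (6) applies to the new $\hat c_i$. Since $|\mathcal Z(k)|=o(n^2)$ and $N^\bullet_{al}-N_ap_{al}=O_P(n)$, assumptions **AP** and **AC** give $\tilde{\mathbb P}^{-1}-\mathbb P^{-1}\to0$ in probability.

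The list is finite and $\zeta$ has a bounded density. So, with probability tending to one, the selected matrix is the first one within $\zeta$ of $\mathbb P^{-1}$. We may use this matrix instead and condition on $\zeta$. The weights are then computed from a non-random matrix within $\varepsilon_0$ of $\mathbb P^{-1}$. By the last part of Lemma 1, the bounds and limit results for $\hat T$ and $\hat\sigma$ in Section 2 hold for these weights, uniformly in the matrix.

Let $\xi_i(l)=I(c_i^\bullet=l)-p_{c_il}$ and $S_{al}=\sum_{i:c_i=a}D_i\xi_i(l)$. Lemma 4(iii) gives $S_{al}=O_P(b)$. Since $\Lambda\le Cb^2$ and $R=o_P(b)$,
$$N_a-n_a=O_P(b^2),\qquad n_a(\hat p_{al}-p_{al})=\sum_{i:c_i=a}\xi_i(l)-S_{al}+o_P(b).$$
As $b=o(n)$, it follows from **AP** that $\hat{\mathbb P}-\mathbb P=O_P(1/n)$. Hence
$$N^\bullet_{al}-N_a\hat p_{al}=\sum_{i:c_i=a}\xi_i(l)-n_a(\hat p_{al}-p_{al})+O_P(b^2/n)=S_{al}+o_P(b).\tag{9}$$

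Write $U_i=u(c_i^\bullet)$, and let $\hat u$ be the function $u$ computed with $\hat{\mathbb P}$. Then $\hat u-u=O_P(1/n)$. By construction, $\sum_l\hat p_{al}(\hat u(l)-f(a,l))=0$ for every $a$, and the same identity holds without hats. Therefore, by (9),
$$\begin{aligned}\tilde T-T&=\sum_{a,l}(N^\bullet_{al}-N_a\hat p_{al})(\hat u(l)-f(a,l))\\&=\sum_{a,l}S_{al}(u(l)-f(a,l))+o_P(b)=\sum_iV_i+o_P(b).\end{aligned}$$
So (7) holds for $\tilde T$, which proves the first statement.

On the event (6), replacing $\mathbb P$ by $\hat{\mathbb P}$ changes the residuals only on $\mathcal Z$, and there by $O_P(1/n)$ uniformly. Thus $\tilde\sigma^2-\hat\sigma^2=O_P(h^2b^2/n)=o_P(b^2)$. The second statement now follows from Corollary 1 and its proof. □

## 5. Appendix

*Proof of Lemma 1.* Let $m'=(2m+1)^2$ and $r\ge2m'^2$. In this proof $C$ does not depend on $r$, and all indices run over $\mathcal W_z$. Write $1-\hat I_i(a)=\theta_i+\xi_i$, where $\theta_i=I(c_i\ne a)$ and the $\xi_i$ are bounded and centered. With $K=(K_{ij})$ and $\mu=\theta^TK\theta$,
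$$Q_z(a)=\mu+2\xi^TK\theta+\xi^TK\xi .$$
There are at most $8v$ points at distance $v$ from a given point. Hence $\sum_jK_{ij}\le24r$ and $\sum_{i,j}K_{ij}^2\le Cr^2\log r$.

A term $K_{ij}K_{i'j'}E[\xi_i\xi_j\xi_{i'}\xi_{j'}]$ vanishes unless each point of either pair is within distance $m$ of a point of the other pair. So each pair interacts with at most $C$ pairs. Using $2K_{ij}K_{i'j'}\le K_{ij}^2+K_{i'j'}^2$, we obtain
$$\|\xi^TK\xi\|^2\le Cr^2\log r.\tag{10}$$

If $|j-j'|>m$, then $K_{ij}K_{ij'}\le2K_{jj'}(K_{ij}+K_{ij'})$, because one of $|i-j|$ and $|i-j'|$ is at least $|j-j'|/2$. In this case $(K^2)_{jj'}\le96rK_{jj'}$. In all cases $(K^2)_{jj'}\le24r$. With $\theta_\cdot=\sum_i\theta_i$, it follows that
$$\|\xi^TK\theta\|^2\le C\theta^TK^2\theta\le Cr(\mu+\theta_\cdot).\tag{11}$$

If the whole window has color $a$, then $\theta=0$, and (10) gives $P(Q_z(a)>\frac18r\log r)\le C/\log r$.

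Suppose instead that the cell meets a patch of another color with at least $r$ pixels. Then the window contains a connected set $\Gamma$ of $r$ pixels on which $\theta=1$. Fix $i\in\Gamma$. By connectedness, the $v$th nearest other point of $\Gamma$ is within distance $v$ of $i$. Its distance exceeds $m$ if $v\ge m'$. Thus
$$\mu\ge r\sum_{v=m'}^{r-1}\frac1v\ge\frac12r\log r.$$
Also $\theta_\cdot\ge r$, so that $\mu\ge\theta_\cdot(\theta_\cdot-m')/(3r)\ge\theta_\cdot/6$. By (10), (11) and Chebyshev's inequality,
$$P\big(Q_z(a)\le\tfrac38r\log r\big)\le P\big(|Q_z(a)-\mu|\ge\mu/4\big)\le C\,\frac{r\mu+r^2\log r}{\mu^2}\le\frac C{\log r}.$$

Choose $r$ so that $C/\log r\le\varepsilon$. Changing the $p^{la}(i)$ by at most $\varepsilon_0\le1$ changes $Q_z(a)$ by at most $Cr^3\varepsilon_0$. This is less than $\frac18r\log r$ for small $\varepsilon_0$. □

*Proof of Lemma 2.* A cluster of size $\ell$ can be traversed from any of its cells by a walk of $2(\ell-1)$ steps. Hence at most $64^\ell$ such clusters contain a given cell. Divide the cells into 16 classes according to their indices modulo 4. Windows in one class are at distances greater than $r$, so their alarms are mutually independent. A cluster with at least $\ell/8$ faulty cells has at least $\ell/128$ of them in one class. Summing over clusters and their subsets bounds the probability by $64^\ell2^\ell\varepsilon^{\ell/128}=e^{-\ell}$.

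(i) If $i\notin\mathcal Z$, then all windows entering $F_i(c_i)$ have true color $c_i$, so each alarm among them comes from a faulty cell. Since $D_i>0$ requires $F_i(c_i)>1/4$, its probability is at most $\sum_{\ell\ge\ell_0}e^{-\ell}\le2e^{-\ell_0}$.

(ii) Let $i$ belong to a patch with $p\ge r^2\ell_0$ pixels, let $a\ne c_i$, and put $\ell=\lfloor p/r^2\rfloor\wedge\ell_1$. There is a cluster of size $\ell$ that contains $z(i)$ and whose cells all meet the patch. At most 25 of its cells are left out in (2). With probability at least $1-e^{-\ell}$ we therefore have $F_i(a)\ge7/8-25/\ell\ge1/2$, and then $W_i(a)=0$. Thus $\|W_i(a)\|\le e^{-\ell/2}$.

By Minkowski's inequality, this patch contributes to $\|R\|$ at most
$$qp\big(e^{-\lfloor p/r^2\rfloor/2}+e^{-\ell_1/2}\big)\le C,$$
where we used $p\le n^2\le e^{\ell_1/2}$. A smaller patch contributes at most $qr^2\ell_0$. There are at most $s$ patches. □

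*Proof of Lemma 3.* If $4L+1>n$, then $n^2\le25L^2$ and there is nothing to prove. Otherwise, let $i\in\mathcal Z(L)$. Two patches of different colors come within distance $L$ of $i$.

Suppose that one of them lies entirely within distance $2L$ of $i$. For a given patch, at most $(4L+1)^2\le25L^2$ pixels $i$ have this property. This case accounts for at most $25sL^2$ pixels.

In the remaining case, both patches meet each of the rings $\{j\in\mathcal I_n:|j-i|=v\}$, $L\le v\le2L$. Since $2v+1\le n$, a ring cannot lose two opposite sides at the edge of the image, and so it is connected. Each ring therefore contains a boundary pixel. Thus $i$ has at least $L$ boundary pixels within distance $2L$. Each boundary pixel is counted for at most $25L^2$ pixels $i$, so this case accounts for at most $25gL$ pixels. □

*Proof of Lemma 4.* If $|z-z(i)|\ge3$, then $\mathcal W_z$ is at distance greater than $r>m$ from $i$. Hence $D_i$ is independent of $\xi_i$, and $E[D_i\xi_i]=0$.

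Let $D_i^j$ be $D_i$ recomputed after the alarms of all cells with $|z-z(j)|\le2$ have been set to zero. It depends only on observations at distance greater than $m$ from both $i$ and $j$. Let $\mathcal A$ attain the maximum in $F_i(c_i)$. As $\psi$ is non-decreasing with Lipschitz constant 4,
$$0\le D_i-D_i^j\le100/|\mathcal A|\le100/\ell_0.\tag{12}$$
The difference vanishes unless $D_i>0$ and $z(j)$ is within distance 2 of $\mathcal A$. The latter condition holds for at most $25r^2|\mathcal A|$ pixels $j$. Thus
$$\sum_j(D_i-D_i^j)\le2500r^2I(D_i>0).\tag{13}$$

Let $|i-j|>m$, and write
$$D_iD_j=D_i^jD_j+(D_i-D_i^j)D_j^i+(D_i-D_i^j)(D_j-D_j^i).$$
By **AD**$(m)$, $\xi_j$ is independent of $D_i^jD_j\xi_i$, and $\xi_i$ is independent of $(D_i-D_i^j)D_j^i\xi_j$. Consequently
$$E[D_i\xi_iD_j\xi_j]=E\big[(D_i-D_i^j)(D_j-D_j^i)\xi_i\xi_j\big].$$
Bounding the second factor by (12), and summing the first by (13), proves (i).

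For any $i,j$, the product $D_i^jD_j^i$ is independent of $\xi_i\xi_j$, and by (12) it differs from $D_iD_j$ by at most $200/\ell_0$. This proves (ii). Finally, the pairs with $|i-j|\le m$ contribute at most $C\Lambda$ to $\|\sum_iD_i\xi_i\|^2$, so (iii) follows from (i). □

*Proof of Lemma 5.* The two error probabilities of any test between $G_0$ and $G_1$ have sum at least $1/(2+2B)$; see Tsybakov (2009, Lemmas 2.6 and 2.7). Apply this to the test that decides for $G_1$ when $\hat N\ge x+\Delta/2$. Each of its error probabilities is at most $\alpha$ plus the supremum in the lemma. □

## References

Arias-Castro, E., Candès, E. J., Helgason, H. & Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36**, 1726-1757.

Arias-Castro, E., Pateiro-López, B. & Rodríguez-Casal, A. (2016). Minimax estimation of the volume of a set with smooth boundary. arXiv:1605.01333.

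Baldin, N. & Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochast. Process. Appl.* **126**, 3716-3732.

Baraldi, A., Bruzzone, L. & Blonda, P. (2005). Quality assessment of classification and cluster maps without ground truth knowledge. *IEEE Trans. Geosci. Remote Sens.* **43**, 857-873.

Belyaev, Yu. K. (2000). Unbiased estimation of accuracy of digital discretely colored images. *Theory Probab. Math. Statist.* **63**.

Benjamini, I., Pemantle, R. & Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* **26**, 1198-1211. arXiv:math/9701227.

Bonnerjee, S., Karmakar, S. & Michailidis, G. (2026). Fast localization of anomalous patches in spatial data under dependence. arXiv:2603.27546.

Chatterjee, S. & Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* **28**, 2635-2663.

Collier, O., Comminges, L. & Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923-958.

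Coupier, D., Desolneux, A. & Ycart, B. (2005). Image denoising by statistical area thresholding. *J. Math. Imaging Vision* **22**, 183-197.

Ekström, M. & Belyaev, Yu. (2001). On the estimation of the distribution of sample means based on non-stationary spatial data. Working Paper 89, Department of Forest Resource Management and Geomatics, Swedish University of Agricultural Sciences.

Ekström, M. & Sjöstedt-de Luna, S. (2004). Subsampling methods to estimate the variance of sample means based on nonstationary spatial data with varying expected values. *J. Amer. Statist. Assoc.* **99**, 82-95.

Foody, G. M. (2022). Global and local assessment of image classification quality on an overall and per-class basis without ground reference data. *Remote Sens.* **14**, 5380.

Gayraud, G. (1997). Estimation of functionals of density support. *Math. Methods Statist.* **6**, 26-46.

Korostelev, A. P. & Tsybakov, A. B. (1993). *Minimax theory of image reconstruction.* Springer, New York.

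Lacoin, H. (2010). New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.* **294**, 471-503.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

Ross, N. (2011). Fundamentals of Stein's method. *Probab. Surv.* **8**, 210-293.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation.* Springer, New York.
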